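\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{setup}{Setup}
\newtheorem{assump}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}

\title{Gain-induced Time Delays and the Optimal Convergence Rate\\
of Lipschitz Extremum Seeking on Strongly Convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a discrete-time extremum seeking algorithm can converge
to the exact minimizer when its update is Lipschitz in the measurement and
$\Lambda$-Lipschitz in the state, $\Lambda>1$. The algorithm measures the
objective without noise at its current iterate. On strongly convex $\C^2$
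functions of $n$ variables with bounded Hessian, the optimal error after $k$
steps is $\exp(-(1+o(1))\sqrt{k\log k\,\log\Lambda/n})$, so exponential
convergence is impossible. On the corresponding $\C^{2+\alpha}$ classes,
$\alpha>0$, the supremum of the attainable exponential rates is
$\alpha\log\Lambda$. The lower bounds allow randomization, time variation and
any state dimension. The matching algorithms are deterministic, time-invariant
and finite-dimensional; they start from a fixed state and use known bounds on
the objective and its minimizer.
\end{abstract}

\section{Introduction}

An extremum seeking (ES) algorithm steers a variable $x_k$ towards the
minimizer $x^*$ of an unknown function $J$, using only the values $J(x_k)$.
Most ES algorithms converge only practically, that is, to a neighbourhood of
$x^*$. For exact convergence the dither must vanish, and the useful part of the
measurement vanishes with it.

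The starting point of this work is the algorithm of Dimitrieski, Reyer,
Belabbas and Ebenbauer \cite{source},
\begin{equation}\label{eq:source}
\begin{aligned}
x_{k+1}&=x_k-\rho y_k+\sqrt{\psi}\,(|y_k|+\varepsilon)w_k,\\
y_{k+1}&=(1-\beta)y_k+\frac{\sqrt{\chi}\,w_{k-1}}{|y_{k-1}|+\varepsilon}
\big(J(x_k)-J(x_{k-1})\big),
\end{aligned}
\end{equation}
where the $w_k$ are independent uniform random signs. The problem in
\cite{source} is posed for $\C^2$ objectives. The convergence theorem there
concerns scalar quadratics, and strongly convex objectives are listed as future
work. The constant $\varepsilon>0$ has two effects. It makes the update locally
Lipschitz, with a demodulation gain of order at most $1/\varepsilon$. It also
keeps the dither alive, which limits the algorithm to practical convergence. We
ask whether any redesign can keep the first effect, remove the second, and
converge exponentially.

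Existing designs with exact exponential convergence give something up. The
unbiased ES schemes of Yilmaz, Diagne and Krstic \cite{yilmaz} and of Jbara,
Fridman and Yang \cite{jbara} use an exponentially growing demodulation gain.
The vanishing oscillations in \cite{gze} rely on a known optimal value.
Fibonacci search \cite{kiefer} is discontinuous in the measurements. Oracle
lower bounds do not decide whether such concessions are needed. For smooth
strongly convex functions and exact values, Dorn et al.\ \cite{dorn} show that
accuracy $\varepsilon$ requires $\Omega(n\log(1/\varepsilon))$ evaluations. At
a fixed condition number, unrestricted algorithms attain this order.

Our main contribution is a negative answer for strongly convex $\C^2$
objectives, together with the best possible rate. For an update that is
Lipschitz in the measurement and $\Lambda$-Lipschitz in the state, $\Lambda>1$,
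the optimal number of steps of a convergent algorithm is
\[
(1+o(1))\,\frac{n\log^2(1/\varepsilon)}{2\log\Lambda\,\log\log(1/\varepsilon)}
\qquad(\varepsilon\to0).
\]
The leading constant depends neither on the condition number $L/\mu>1$ nor on
the Lipschitz constant in the measurement. The class $\C^2$ is the borderline
case: on $\C^{2+\alpha}$ exponential convergence is possible, and we find the
optimal exponent. We also show that practical convergence to accuracy
$\varepsilon$ in $O(\log(1/\varepsilon))$ steps on the $\C^2$ class, with
bounded iterates, requires gains that grow like a power of $1/\varepsilon$.

The reason is a time delay created by the gain bound. At distance $r$ from
$x^*$, the informative part of a measurement has size $r^2$, while the required
correction has size $r$. System \eqref{eq:source} obtains the missing factor
$1/r$ by division. A Lipschitz algorithm has to build it up over about
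$s=\log(1/r)/\log\Lambda$ steps. In the meantime its evaluations are
effectively non-adaptive, and $s$ non-adaptive evaluations reduce $r$ only by a
factor of about $s^{1/n}$.

Several ingredients have precedents. Nested perturbations of an objective are a
classical device \cite{ny}, and our family is a variant of the nested random
perturbations in \cite{dorn}. Asymptotic lower bounds on single instances are
studied in other settings in \cite{hinder}. Search with simultaneous
evaluations, or with an externally imposed delay, goes back to
\cite{avriel,beamer}; see also \cite{ambainis}. An analogous obstruction is
known for driftless nonholonomic systems, whose exponential stabilization needs
non-Lipschitz feedback \cite{mcloskey}. To our knowledge, the rates above and
the derivation of a growing delay from a gain bound are new.

Section~\ref{sec:main} states the results. Section~\ref{sec:examples} returns
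to \eqref{eq:source}, and Section~\ref{sec:concl} lists open questions. The
proofs of the main results are in the Appendix.

\emph{Notation:} $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum
norms, and $B(c,r)$ is a closed Euclidean ball. Logarithms are natural. We write
$a_j\sim b_j$ if $a_j/b_j\to1$. The letter $C$ denotes constants that may change
from line to line. The error at time $k$ is $e_k:=|x_k-x^*|$.

\section{Problem Statement and Main Results}\label{sec:main}

To minimize $J:\R^n\to\R$, we admit all algorithms of the form
\begin{equation}\label{eq:alg}
x_k=H_k(z_k,w),\qquad z_{k+1}=F_k\big(z_k,J(x_k),w\big),\qquad k\ge0.
\end{equation}
The state $z_k$ lies in a separable normed space, and the maps are measurable.
The random element $w$ has an arbitrary law and contains all the randomness, for
instance an entire dither sequence. The initial state may depend on $w$ but not
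on $J$. A \emph{run} is the trajectory obtained for one $J$ and one value of
$w$.

\begin{setup}\label{setup}
For $\Lambda,G\ge1$, consider the inequalities
\begin{equation}\label{eq:gain}
\begin{aligned}
\|F_k(z,u,w)-F_k(z',u',w)\|&\le\Lambda\|z-z'\|+G|u-u'|,\\
|H_k(z,w)-H_k(z',w)|&\le G\|z-z'\|.
\end{aligned}
\end{equation}
\begin{enumerate}
\item[(a)] An \emph{algorithm has gain} $(\Lambda,G)$ if \eqref{eq:gain} holds
for all $k$ and all arguments.
\item[(b)] A \emph{run has gain} $(\Lambda,G)$ if, for its value of $w$ and all
$k$, \eqref{eq:gain} holds whenever $(z,u)=(z_k,J(x_k))$, $\|z-z'\|\le1$ and
$|u-u'|\le1$.
\end{enumerate}
\end{setup}

Part (b) covers locally Lipschitz algorithms. If the maps are Lipschitz on
bounded sets, uniformly in $k$, then every bounded run has some finite gain.

\begin{assump}\label{ass}
The numbers $n\ge1$, $0<\mu<L$ and $R,M>0$ are fixed, and $J$ belongs to one of
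the following classes. The class $\F_0$ consists of the $\C^2$ functions with
\[
\mu I\preceq\nabla^2J\preceq LI,\qquad |x^*|\le R,\qquad |J(x^*)|\le R.
\]
For $\alpha>0$, write $2+\alpha=m+\nu$ with an integer $m\ge2$ and
$\nu\in(0,1]$. The class $\F_\alpha$ consists of the $J\in\F_0\cap\C^m$ whose
partial derivatives of order $m$ are $\nu$-H\"older with constant $M$.
\end{assump}

The first theorem is the lower bound. One random objective is hard for all
algorithms and all gains.

\begin{thm}\label{thm:lower}
For every $\alpha\ge0$ there is a random objective $J\in\F_\alpha$ with the
following property. For every algorithm \eqref{eq:alg}, with $w$ independent of
$J$, it holds almost surely that if $x_k\to x^*$ and the run has gain
$(\Lambda,G)$, then
\begin{align}
\limsup_{k\to\infty}\frac{\log(1/e_k)}{\sqrt{k\log k}}
&\le\sqrt{\frac{\log\Lambda}{n}} &&\text{if }\alpha=0,\label{eq:low0}\\
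\liminf_{k\to\infty}\frac{\log(1/e_k)}{k}
&\le\alpha\log\Lambda &&\text{if }\alpha>0.\label{eq:lowa}
\end{align}
\end{thm}

By Fubini's theorem, each algorithm has a fixed objective on which the
conclusion holds for almost every $w$. The bounds also limit mean-square
convergence. Indeed, suppose $\E[e_k^2]=O(\exp(-2c\sqrt{k\log k}))$. Markov's
inequality and the Borel--Cantelli lemma then give
$e_k=O(\exp(-c'\sqrt{k\log k}))$ almost surely for each $c'<c$. An algorithm
with gain $(\Lambda,G)$ can therefore have this property for every $J\in\F_0$
only if $c\le\sqrt{\log\Lambda/n}$.

The second theorem shows that both constants are sharp.

\begin{thm}\label{thm:upper}
Let $\Lambda>1$. Each bound below is achieved by a deterministic time-invariant
algorithm with a fixed initial state. The algorithm has gain $(\Lambda,G)$ for
some $G$, in a weighted maximum norm, and its states are bounded uniformly over
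the class.
\begin{enumerate}
\item[(a)] With a state of dimension $2n+2$,
\[
\sup_{J\in\F_0}e_k\le
\exp\Big(-(1-o(1))\sqrt{k\log k\,\log\Lambda/n}\Big).
\]
\item[(b)] For any $\alpha>0$ and $0<\sigma<\alpha\log\Lambda$, with a
finite-dimensional state, $\sup_{J\in\F_\alpha}e_k=O(\exp(-\sigma k))$.
\end{enumerate}
\end{thm}

Next we consider practical convergence, where the algorithm may be retuned for
each target accuracy $\varepsilon$. On $\F_0$, a design that reaches this
accuracy at an exponential rate with bounded iterates cannot have gains of size
$\varepsilon^{-o(1)}$.

\begin{thm}\label{thm:practical}
For every $A>0$ there are $\theta,\varepsilon_0>0$ with the following property.
For every $\varepsilon\in(0,\varepsilon_0)$ and every algorithm \eqref{eq:alg},
there are $J\in\F_0$ and an event of probability at least $3/4$ on which the
following holds. If the run has gain
$(\varepsilon^{-\theta},\varepsilon^{-\theta})$ and
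$\sup_ke_k\le\varepsilon^{-\theta}$, then $e_k>\varepsilon$ for all
$k\le A\log(1/\varepsilon)$.
\end{thm}

Finally, the condition $\Lambda>1$ in Theorem~\ref{thm:upper} is necessary. If
the update is non-expansive in the state, the best power of $k$ is $k^{-1}$.

\begin{proposition}\label{prop:one}
Every algorithm with gain $(1,G)$ satisfies
$\sum_k\sup_{J\in\F_0}\E[e_k]=\infty$. There is a deterministic time-varying
algorithm with gain $(1,1)$ and $\sup_{J\in\F_0}e_k=O(1/k)$.
\end{proposition}

\section{Examples}\label{sec:examples}

We first apply the lower bound to system \eqref{eq:source}. It has the form
\eqref{eq:alg} with $z_k=(x_k,y_k,y_{k-1},J(x_{k-1}))$ for $k\ge1$ and initial
data $x_0,y_0,y_1$. For $\varepsilon>0$ its update is Lipschitz on bounded sets,
uniformly in $k$. This remains true if $\varepsilon$ is deleted from the first
equation, or replaced there by a sequence tending to zero. It also remains true
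for any other dither and demodulation factors that are locally Lipschitz in $y$,
and after adding any number of linear filters or delays. By
Theorem~\ref{thm:lower}, each such algorithm has an objective in $\F_0$ on which
exponential convergence to $x^*$ with a bounded state has probability zero. This
is so however close $L/\mu>1$ is to one.

The second example concerns the tuning of \eqref{eq:source}. Theorem~1 of
\cite{source} is stated for arbitrary fixed $\chi,\psi$ and all sufficiently
small $\rho$, whereas its proof takes $\psi$ proportional to $\rho^4$. Some such
coupling is necessary. Let $J(x)=\mu x^2/2$, $\beta=1$ and
$\gamma=\sqrt{\chi\psi}$, and suppose that
\begin{equation}\label{eq:bad}
\psi\ge\rho^2+\frac{2\rho}{\mu\gamma}.
\end{equation}
Put $X_k=\E[x_k^2]$ and $Y_k=\E[y_k^2]$. The conditional mean of $y_{k+2}$ given
$w_0,\dots,w_{k-1}$ is $\mu\gamma(x_k-\rho y_k)$. Hence
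$\E[x_ky_k]=\rho Y_k+\E[y_ky_{k+2}]/(\mu\gamma)$, and
\[
X_{k+1}-X_k\ge(\psi-\rho^2)Y_k-\frac{\rho}{\mu\gamma}(Y_k+Y_{k+2})
+\psi\varepsilon^2
\ge\frac{\rho}{\mu\gamma}(Y_k-Y_{k+2})+\psi\varepsilon^2 .
\]
Summing over $k$ shows that $X_k+Y_k$ is unbounded. For fixed $\chi,\psi$,
condition \eqref{eq:bad} holds for all small $\rho$. None of our proofs uses
the convergence theorem of \cite{source}.

\section{Conclusions and Outlook}\label{sec:concl}

On strongly convex $\C^2$ objectives, an algorithm of the form \eqref{eq:alg}
cannot combine finite gain, exact convergence and an exponential rate. We have
found the optimal rate under the first two requirements, including its leading
constant, and the optimal exponent on every class $\F_\alpha$ with $\alpha>0$.

The hard objectives are not quadratic, and our lower bounds make no claim about
the quadratic class. The algorithms in Theorem~\ref{thm:upper} serve to
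establish sharpness. They use the constants of Assumption~\ref{ass}, and we
claim neither robustness to noise nor convergence from other initial states. It
remains open whether the same rates can be achieved without a known bound on
$x^*$, and what the best exponent $\theta$ in Theorem~\ref{thm:practical} is.

\section{Appendix}

\subsection{Auxiliary Results}

We begin with the hard objectives. Fix $\alpha\ge0$ and a small
$\eta\in(0,1/8]$. Call two positive sequences $(r_j),(a_j)$ \emph{admissible} if
\[
r_0\le\eta,\qquad r_{j+1}\le a_j\le\eta r_j^{1+\alpha},\qquad a_j/r_j\to0.
\]
Let $\varphi:\R^n\to[0,1]$ be smooth, equal to $1$ on $B(0,1/2)$, and supported
in $B(0,1)$. Let $\xi_0,\xi_1,\dots$ be uniform on $B(0,1)$ and independent of
each other and of $w$. With $\bar\mu=(\mu+L)/2$, define
\begin{gather*}
c_0=0,\qquad c_{j+1}=c_j+a_j\xi_j,\qquad B_j=B(c_j,r_j),\\
f_j(x)=-\bar\mu a_j\,\xi_j^\top(x-c_j)\,\varphi\Big(\frac{x-c_j}{r_j}\Big),
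\qquad J_j(x)=\frac{\bar\mu}{2}|x|^2+\sum_{i<j}f_i(x),
\qquad J=\lim_{j\to\infty}J_j.
\end{gather*}

\begin{lemma}\label{lem:family}
There is $\eta>0$, depending only on $n,\mu,L,R,M,\alpha$, such that for all
admissible sequences and all values of the $\xi_j$:
\begin{enumerate}
\item[(a)] $J\in\F_\alpha$;
\item[(b)] $B_{j+1}\subset B_j$, and $|x-x^*|>r_j/2$ for $x\notin B_j$;
\item[(c)] $J=J_j$ outside $B_j$, and $|J-J_j|\le2La_jr_j$ everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $a_j+r_{j+1}\le r_j/4$, we have $B_{j+1}\subset B(c_j,r_j/4)$. Part (c)
follows because $f_i$ is supported in $B_i$, $|f_i|\le La_ir_i$, and
$a_{i+1}r_{i+1}\le a_ir_i/2$.

Set $m=2$ if $\alpha=0$. By scaling, the derivatives of $f_j$ of order $i\le m$
are bounded by $Ca_jr_j^{1-i}$. For $i=0,1$ these bounds are summable in $j$.
For $2\le i\le m$ they tend to zero, and the derivatives are supported in the
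pairwise disjoint annuli $\{r_j/2\le|x-c_j|\le r_j\}$. Thus all series of
derivatives up to order $m$ converge uniformly. It follows that $J\in\C^m$ and
that $\nabla^2J-\bar\mu I$ has norm at most $C\eta$.

If $\alpha>0$, the derivatives of $f_j$ of order $m$ have $\nu$-H\"older
constant at most $Ca_jr_j^{1-m-\nu}\le C\eta$. At any given pair of points, at
most two of the $f_j$ contribute to these derivatives. So the H\"older constant
for $J$ is at most $2C\eta$.

By induction, $J_j(x)-\bar\mu|x-c_j|^2/2$ is constant on $B_j$. Hence
$\nabla J_j(c_j)=0$, and by uniform convergence $\nabla J$ vanishes at
$\lim c_j$. For small $\eta$ the function $J$ is strongly convex, so this limit
is $x^*$. It lies in $B_{j+1}\subset B(c_j,r_j/4)$ for every $j$, which proves
(b). Finally, $|x^*|\le\eta$ and $|J(x^*)|\le C\eta^2$, so (a) holds for small
$\eta$.
\end{proof}

Now fix an algorithm. Let $(z_k,x_k)$ be its run on $J$, and let $(z_k^j,x_k^j)$
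be its run on $J_j$ with the same $w$. Put
\[
\tau_j=\inf\{k:x_k^j\in B_j\}.
\]
By Lemma~\ref{lem:family}(c), the two runs have the same states up to and
including time $\tau_j$. Therefore $\tau_j$ is also the first time at which
$x_k\in B_j$. In particular, $\tau_j$ is non-decreasing in $j$, and
\begin{equation}\label{eq:before}
e_k>r_j/2\qquad\text{for }k<\tau_j.
\end{equation}
Given deterministic integers $s_j\ge1$, call level $j$ \emph{exposed} if
$\tau_j<\infty$ and $|x^j_{\tau_j+t}-c_{j+1}|\le2r_{j+1}$ for some integer
$0\le t<s_j$. Let $\mathcal G_j$ be the $\sigma$-algebra generated by
$w,\xi_0,\dots,\xi_{j-1}$. The event that $j$ is exposed belongs to
$\mathcal G_{j+1}$. The next lemma converts a gain bound into a delay.

\begin{lemma}\label{lem:delay}
\begin{enumerate}
\item[(a)] The conditional probability given $\mathcal G_j$ that $j$ is exposed
is at most $s_j(2r_{j+1}/a_j)^n$.
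\item[(b)] If $\tau_j<\infty$ and $j$ is not exposed, then $\tau_{j+1}>\tau_j$.
\item[(c)] In the situation of (b), let the run on $J$ have gain $(\Lambda,G)$.
Let $\delta\ge r_j$ satisfy $4L\delta r_j\le1$ and $e_k\le\delta$ for all
$k\ge\tau_j$. Put $\bar\Lambda=\Lambda+2G^2L\delta$. Then
$\tau_{j+1}\ge\tau_j+s$ for every integer $1\le s\le s_j$ such that
\begin{equation}\label{eq:delay}
2G^2L\,s\,\bar\Lambda^{s}\le\frac{r_{j+1}}{a_jr_j}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The run on $J_j$ and the time $\tau_j$ are $\mathcal G_j$-measurable, whereas
$c_{j+1}$ is conditionally uniform on $B(c_j,a_j)$. A union bound over $s_j$
balls gives (a). Part (b) holds because
$x_{\tau_j}=x^j_{\tau_j}\notin B_{j+1}$.

For (c), put $d_t=\|z_{\tau_j+t}-z^j_{\tau_j+t}\|$. We show by induction that
\begin{equation}\label{eq:ind}
d_t\le2GLa_jr_j\,t\,\bar\Lambda^t,\qquad0\le t\le s.
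\end{equation}
We have $d_0=0$. Suppose \eqref{eq:ind} holds for some $t<s$, and let
$k=\tau_j+t$. By \eqref{eq:delay}, $d_t\le Gd_t\le r_{j+1}\le1$. Hence
\begin{equation}\label{eq:close}
|x_k-x_k^j|\le Gd_t\le r_{j+1}.
\end{equation}
Both points thus lie in $B(x^*,2\delta)$, where $|\nabla J|\le2L\delta$. By
Lemma~\ref{lem:family}(c),
\[
|J(x_k)-J_j(x_k^j)|\le2L\delta Gd_t+2La_jr_j\le4L\delta r_j\le1.
\]
So Setup~\ref{setup}(b) applies and gives
$d_{t+1}\le\bar\Lambda d_t+2GLa_jr_j$. This proves \eqref{eq:ind} for $t+1$.

Consequently \eqref{eq:close} holds for all $t<s$. Since $j$ is not exposed,
$|x_{\tau_j+t}-c_{j+1}|>r_{j+1}$ for all these $t$, which is the claim.
\end{proof}

The remaining lemmas are used for the upper bounds. The first turns an algorithm
with a fixed schedule into a time-invariant one. It uses McShane's theorem
\cite{mcshane}: a real-valued Lipschitz function on a subset of a metric space
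extends to the whole space with the same constant. Below, $\Delta$ denotes the
difference between two arbitrary arguments of a map, or between the
corresponding values, and the subscript $+$ marks an updated value.

\begin{lemma}\label{lem:real}
Let $\Lambda>1$. Consider a deterministic algorithm whose output maps $H_k$ are
uniformly Lipschitz and whose state consists of finite-dimensional blocks
$z^{(1)},\dots,z^{(N)}$. Suppose there are constants $K,C>0$ such that:
\begin{enumerate}
\item[(i)] at each step, each block is either multiplied by a prescribed number
in $[0,\Lambda]$, or updated by a map satisfying
\begin{equation}\label{eq:block}
|\Delta z^{(i)}_+|_\infty\le|\Delta z^{(i)}|_\infty
+K\max_{l<i}|\Delta z^{(l)}|_\infty+K|\Delta u|,
\end{equation}
where an empty maximum is zero;
\item[(ii)] $|z_l-z_k|_\infty+|x_l-x_k|\le C(k+1)^{-2}$ for all $l>k\ge0$ and
all $J\in\F_\alpha$.
\end{enumerate}
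Then some time-invariant algorithm with one additional scalar state produces the
same iterates for all $J\in\F_\alpha$. It has gain $(\Lambda,G)$ for some $G$ in
a weighted maximum norm, and its states are uniformly bounded over $\F_\alpha$.
\end{lemma}

\begin{proof}
Let $W=\max\{1,K/(\Lambda-1)\}$ and $\|z\|=\max_iW^{N-i}|z^{(i)}|_\infty$. Then
\eqref{eq:block} gives
\[
W^{N-i}|\Delta z_+^{(i)}|_\infty\le(1+K/W)\|\Delta z\|+KW^N|\Delta u|.
\]
So the given algorithm has gain $(\Lambda,G)$ for some $G$. Enlarge $C$ so that
(ii) holds in the new norm, and keep this $C$ fixed.

Add the clock $\vartheta_k=4C/((\Lambda-1)(k+1))$ to the state, and use the norm
$\max\{|\vartheta|,\|z\|\}$. On the points visited by runs with $J\in\F_\alpha$,
define
\[
F(\vartheta_k,z_k,J(x_k))=(\vartheta_{k+1},z_{k+1}),\qquad
H(\vartheta_k,z_k)=x_k.
\]
For two points with the same time index, \eqref{eq:gain} is inherited from $F_k$
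and $H_k$. Now compare one run at time $k$ with a second, primed run at time
$l>k$. We have
$|\vartheta_{k+1}-\vartheta_{l+1}|\le|\vartheta_k-\vartheta_l|$ and
$2C(k+1)^{-2}\le(\Lambda-1)|\vartheta_k-\vartheta_l|$. By (ii),
\begin{align*}
\|z_{k+1}-z'_{l+1}\|&\le\|z_k-z'_l\|+2C(k+1)^{-2}
\le\Lambda\max\{|\vartheta_k-\vartheta_l|,\|z_k-z'_l\|\},\\
|x_k-x'_l|&\le G\|z_k-z'_k\|+|x'_k-x'_l|
\le G\|z_k-z'_l\|+(G+1)C(k+1)^{-2}.
\end{align*}
Thus $F$ and $H$ are well defined and satisfy \eqref{eq:gain} on their domains,
with the same $\Lambda$ and a larger $G$.

Extend each weighted coordinate of $F$ by McShane's theorem, using the metric
$\Lambda\max\{|\Delta\vartheta|,\|\Delta z\|\}+G|\Delta u|$. The target carries
a weighted maximum norm, so $\Lambda$ is preserved. Extending $H$ coordinatewise
changes only $G$. Boundedness follows from (ii) with $k=0$.
\end{proof}

Selecting the best of several points is a discontinuous operation. For a convex
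function it has a Lipschitz substitute, provided that the result is stored at a
small scale $\delta$. Let $\operatorname{sat}_\delta$ clip each coordinate to
$[-\delta,\delta]$.

\begin{lemma}\label{lem:scan}
Let $f$ be convex on $[-1,1]^n$ and let $\delta>0$. Process a list of points $q$
of this cube, with values $u=f(q)$, as follows. At the first point set $b=u$ and
$v=\delta q$. At each later point set
\[
\omega=\min\{\delta,\max\{b-u,0\}\},\qquad b_+=\min\{b,u\},\qquad
v_+=\Big(1-\frac{\omega}{\delta}\Big)\operatorname{sat}_\delta(v)+\omega q.
\]
Then, after each point, $b$ is the smallest value seen, $v/\delta\in[-1,1]^n$,
and $f(v/\delta)\le b+\delta$. With the block order $(b,v)$, the updates satisfy
\eqref{eq:block} with $K=2$, whatever the value of $\delta$.
\end{lemma}

\begin{proof}
The claims about $b$ and $v$ hold after the first point. Assume they hold before
a later point, and put $t=\omega/\delta$. Then $v_+/\delta=(1-t)v/\delta+tq$
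lies in the cube. If $t=0$, nothing changes. If $t=1$, then
$f(v_+/\delta)=u=b_+$. If $0<t<1$, then $b=u+t\delta$ and $b_+=u$, so convexity
gives
\[
f(v_+/\delta)\le(1-t)(u+t\delta+\delta)+tu=b_++(1-t^2)\delta .
\]
For fixed $\omega$, the map $v\mapsto v_+$ is non-expansive in
$|\cdot|_\infty$. For fixed $v$, the derivative of $v_+$ in $\omega$ is
$q-\operatorname{sat}_\delta(v)/\delta$, whose maximum norm is at most $2$. Both
$|\Delta\omega|$ and $|\Delta b_+|$ are at most $|\Delta b|+|\Delta u|$. This
proves \eqref{eq:block}.
\end{proof}

For smoother objectives, a fixed number of evaluations gives a superlinear
improvement.

\begin{lemma}\label{lem:recover}
Let $\alpha>0$. There are $q_1,\dots,q_D\in B(0,1)$ and $K\ge1$ with the
following property. For each $r>0$ there is a map $\Phi_r:\R^D\to\R^n$, which is
$(K/r)$-Lipschitz in the maximum norms, such that
\[
\big|c+\Phi_r\big(J(c+rq_1),\dots,J(c+rq_D)\big)-x^*\big|\le Kr^{1+\alpha}
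\]
whenever $J\in\F_\alpha$ and $|c-x^*|\le r$.
\end{lemma}

\begin{proof}
Choose the $q_i$ so that a polynomial of degree at most $m$ is determined by its
values at these points. For a pair $(J,c)$ as in the statement, let $U\in\R^D$
be the vector of measurements and let $p=x^*-c$. Take a second pair $(J',c')$,
with corresponding $U',p'$, and put $f(y)=J(c+y)-J'(c'+y)$.

Let $\pi$ be the Taylor polynomial of $f$ of degree $m$ at $0$. On $B(0,r)$ we
have $|f-\pi|\le Cr^{2+\alpha}$ and $|\nabla f-\nabla\pi|\le Cr^{1+\alpha}$.
Equivalence of norms on the space of polynomials and scaling give
$|\nabla\pi|\le(C/r)\max_i|\pi(rq_i)|$ on $B(0,r)$. Since
$\nabla f(p')=\nabla J(c+p')$, strong convexity yields
\begin{equation}\label{eq:stable}
|p-p'|\le\mu^{-1}|\nabla f(p')|
\le\frac{C_0}{r}|U-U'|_\infty+C_0r^{1+\alpha},
\end{equation}
where $C_0$ does not depend on $r$ or on the pairs. Define the $i$-th coordinate
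of $\Phi_r(V)$ as the infimum of $p'_i+(C_0/r)|V-U'|_\infty$ over all pairs
$(J',c')$. It is finite and $(C_0/r)$-Lipschitz. By \eqref{eq:stable}, its value
at $V=U$ lies in $[p_i-C_0r^{1+\alpha},p_i]$. Take $K=\max\{1,\sqrt n\,C_0\}$.
\end{proof}

\subsection{Proofs of Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We choose the scales, show that few levels are exposed, and add up the delays.

Let $p=1$ if $\alpha=0$ and $p=2$ if $\alpha>0$. With $T_j=\log(1/r_j)$, set
\[
a_j=\frac{r_j^{1+\alpha}}{\log T_j},\qquad
r_{j+1}=\frac{a_j}{T_j^{p/n}\log^2T_j},\qquad s_j=\lfloor T_j\log T_j\rfloor .
\]
These sequences are admissible if $T_0$ is large, and
\begin{equation}\label{eq:T}
T_{j+1}=(1+\alpha)T_j+\frac pn\log T_j+3\log\log T_j.
\end{equation}
By Lemma~\ref{lem:delay}(a), the conditional probability that $j$ is exposed is
at most $2^nT_j^{1-p}/\log T_j$. If $\alpha=0$, this tends to zero. The strong
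law for bounded martingale differences then shows that the exposed levels almost
surely have density zero. If $\alpha>0$, the bounds are summable, because $T_j$
grows geometrically. Then almost surely only finitely many levels are exposed.

Fix an outcome with the respective property. Suppose that $x_k\to x^*$ and that
the run has gain $(\Lambda,G)$. All $\tau_j$ are finite by \eqref{eq:before},
and $\tau_j\to\infty$ by Lemma~\ref{lem:delay}(b). Hence any fixed $\delta>0$
meets the conditions of Lemma~\ref{lem:delay}(c) for all large $j$. The right
side of \eqref{eq:delay} is $\exp((1-o(1))T_j)$, and $s_j/T_j\to\infty$.
Therefore, along the levels that are not exposed,
\begin{equation}\label{eq:step}
\tau_{j+1}-\tau_j\ge(1-o(1))\frac{T_j}{\log\bar\Lambda},\qquad
\bar\Lambda=\Lambda+2G^2L\delta>1.
\end{equation}

\emph{Case $\alpha=0$.} By \eqref{eq:T}, the increments of $T_j/\log T_j$ tend
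to $1/n$. Thus $T_j/\log T_j\sim j/n$, and so $T_j\sim(j\log j)/n$. The exposed
levels contribute $o(j)T_j$ to $\sum_{i<j}T_i\sim(j^2\log j)/(2n)$. Summing
\eqref{eq:step} gives
\[
\tau_j\ge(1-o(1))\frac{j^2\log j}{2n\log\bar\Lambda}.
\]
Every large $k$ satisfies $\tau_j\le k<\tau_{j+1}$ for some $j$, and
$j\to\infty$ with $k$. The last bound and \eqref{eq:before} give
\[
\sqrt{k\log k}\ge(1-o(1))\frac{j\log j}{\sqrt{n\log\bar\Lambda}},\qquad
\log\frac1{e_k}\le T_{j+1}+\log2\sim\frac{j\log j}{n}.
\]
So the upper limit in \eqref{eq:low0} is at most $\sqrt{\log\bar\Lambda/n}$. Let
$\delta\to0$.

\emph{Case $\alpha>0$.} Here $T_{i+1}-T_i\sim\alpha T_i$, so
$\sum_{i<j}T_i\sim T_j/\alpha$. By \eqref{eq:step},
$\tau_j\ge(1-o(1))T_j/(\alpha\log\bar\Lambda)$. At $k=\tau_j-1$ we have
$\log(1/e_k)\le T_j+\log2$. So the lower limit in \eqref{eq:lowa} is at most
$\alpha\log\bar\Lambda$. Again let $\delta\to0$.
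\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
We give a scheduled algorithm with blocks $(b,v,c)\in\R\times\R^n\times\R^n$,
all initially zero. Put $\kappa=\sqrt{nL/\mu}$ and
\[
r_0=R,\qquad N_j=\lceil2\kappa(j+1)^{1/n}\rceil,\qquad
r_{j+1}=\frac{\kappa r_j}{N_j},\qquad\delta_j=\frac{\mu r_{j+1}^2}{4}.
\]
Stage $j=0,1,\dots$ has three phases. In the last two, the output is $x_k=c$.
\begin{enumerate}
\item Visit $x_k=c+r_jq$ for each of the $(2N_j+1)^n$ points
$q\in[-1,1]^n\cap N_j^{-1}\mathbb Z^n$. Update $(b,v)$ as in
Lemma~\ref{lem:scan}, with $f(q)=J(c+r_jq)$ and $\delta=\delta_j$.
\item For $\ell_j=\max\{1,\lceil\log(r_j/\delta_j)/\log\Lambda\rceil\}$ steps,
multiply $v$ by $(r_j/\delta_j)^{1/\ell_j}\le\Lambda$.
\item Replace $(v,c)$ by $(0,c+v)$.
\end{enumerate}

We claim that $|c-x^*|\le r_j$ at the start of stage $j$. This holds for $j=0$.
If it holds for $j$, then some visited point is within $\sqrt n\,r_j/(2N_j)$ of
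$x^*$. After the first phase, therefore,
\[
b-J(x^*)\le\frac{Lnr_j^2}{8N_j^2}=\frac{\delta_j}{2}.
\]
By Lemma~\ref{lem:scan}, the new centre satisfies
$J(c_+)-J(x^*)\le2\delta_j=\mu r_{j+1}^2/2$. Strong convexity gives
$|c_+-x^*|\le r_{j+1}$, which proves the claim. In particular,
$e_k\le(1+\sqrt n)r_j$ throughout stage $j$.

Both $\log(1/r_j)$ and $\log(r_j/\delta_j)$ equal $(j\log j)/n+O(j)$. The first
phase takes $O(j)$ steps, so stage $j$ takes $(1+o(1))j\log j/(n\log\Lambda)$
steps. The times $k$ in stage $j$ thus satisfy
$k\sim j^2\log j/(2n\log\Lambda)$. It follows that
\[
\log(1/r_j)\sim\sqrt{k\log k\,\log\Lambda/n},
\]
which gives the required rate.

It remains to apply Lemma~\ref{lem:real}. The output maps are uniformly
Lipschitz, and (i) holds with $K=2$. During stage $0$ all quantities are bounded
uniformly over $\F_0$. During stage $j\ge1$, the state is within $O(r_{j-1})$ of
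$(J(x^*),0,x^*)$ and $e_k=O(r_j)$, again uniformly. Since $r_j$ decreases and
$r_{j-1}=O(k^{-2})$, condition (ii) holds. With the clock, the dimension is
$2n+2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
The idea is to amplify several corrections at the same time. Choose $\sigma'$
and $\alpha'<\alpha$ with $\sigma<\sigma'<\alpha'\log\Lambda$. Choose an integer
$P\ge1$ such that $\lambda:=(1+\alpha')^{1/P}\le\sigma'/\sigma$. Put
\[
t_j=\lambda^jt_0,\qquad k_j=\lceil t_j\rceil,\qquad r_j=\exp(-\sigma't_j),
\qquad\ell_j=\lceil\sigma't_j/\log\Lambda\rceil .
\]
Take $D$, $K$ and $q_1,\dots,q_D$ from Lemma~\ref{lem:recover}. Since
$t_{j+P}=(1+\alpha')t_j$, a large $t_0$ ensures that for all $j$
\begin{equation}\label{eq:schedule}
Kr_j^{1+\alpha}\le r_{j+P},\qquad k_{j+1}-k_j\ge D+1,\qquad
k_{j+P}-k_j\ge D+\ell_j+2.
\end{equation}

The blocks are, in this order, the three blocks of part (a), a buffer
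$U\in\R^D$, vectors $v^0,\dots,v^{P-1}\in\R^n$, and centres
$c^0,\dots,c^{P-1}\in\R^n$. All start at zero. First run the scheduled algorithm
of part (a) for a fixed number of steps that guarantees $|c-x^*|\le r_{P-1}$.
Copy $c$ into all $P$ centres and freeze the first three blocks. Shift the time
index so that the present time is $k_0$. The shift affects only the constants in
the estimates.

Stage $j$ starts at time $k_j$ and works with the index $i=j\bmod P$.
\begin{enumerate}
\item For $D$ steps, visit $c^i+r_jq_1,\dots,c^i+r_jq_D$ and store the values
in $U$.
\item In one step, set $v^i=r_j\Phi_{r_j}(U)$. This map is $K$-Lipschitz in $U$.
\item For $\ell_j$ steps, multiply $v^i$ by $r_j^{-1/\ell_j}\le\Lambda$.
\item In one step, replace $(v^i,c^i)$ by $(0,c^i+v^i)$.
\end{enumerate}
For $k_j+D\le k<k_{j+1}$, the output is $x_k=c^i$. Different stages may overlap
in time, but they do not interfere. By \eqref{eq:schedule}, stage $j$ releases
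$U$ before stage $j+1$ starts, and it ends before stage $j+P$ starts.

By Lemma~\ref{lem:recover}, \eqref{eq:schedule} and induction,
$|c^i-x^*|\le r_j$ when stage $j$ starts, and $|c^i-x^*|\le r_{j+P}$ when it
ends. For $k_j\le k<k_{j+1}$ we have $k\le\lambda t_j$, and hence
\[
e_k\le2r_j\le2\exp(-\sigma'k/\lambda)\le2\exp(-\sigma k).
\]
At these times, for $j\ge P$, all the vectors $v^l$ and $c^l-x^*$ and all the
numbers $U_l-J(x^*)$ are $O(r_{j-P})$, uniformly over $\F_\alpha$. At earlier
times they are uniformly bounded. This gives condition (ii) of
Lemma~\ref{lem:real}. Condition (i) and the uniform Lipschitz bound on the
output maps hold by construction, so the lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:practical}]
Take $\eta$ from Lemma~\ref{lem:family} with $\alpha=0$. Fix an integer $s\ge1$
with $s>5A\log(16s/\eta)$, and put $\theta=1/(12s)$. Let $N$ be the largest
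integer with $\eta\sqrt\varepsilon\,(\eta/(16s))^N\ge2\varepsilon$. As
$\varepsilon\to0$,
\[
N\sim\frac{\log(1/\varepsilon)}{2\log(16s/\eta)}.
\]
Set $r_j=\eta\sqrt\varepsilon\,(\eta/(16s))^j$ for $j\le N$, and set
$a_j=\eta r_j$ and $s_j=s$ for $j<N$. Continue the sequences in any admissible
way.

By Lemma~\ref{lem:delay}(a), each level $j<N$ is exposed with probability at
most $s(8s)^{-n}\le1/8$. By Markov's inequality, with probability at least $3/4$
fewer than $N/2$ of these levels are exposed. Fix values of the $\xi_j$, and
thus $J$, for which this event has probability at least $3/4$ over $w$.

On this event, suppose the run satisfies the hypotheses of the theorem. We apply
Lemma~\ref{lem:delay}(c) with $\Lambda=G=\delta=\varepsilon^{-\theta}$. For
small $\varepsilon$ we have $\delta\ge r_j$ and $4L\delta r_j\le1$. The left
side of \eqref{eq:delay} is
$O(\varepsilon^{-(3s+2)\theta})=O(\varepsilon^{-5/12})$, while the right side is
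at least $\varepsilon^{-1/2}/(16s)$. So \eqref{eq:delay} holds for small
$\varepsilon$. Consequently
\[
\tau_N\ge sN/2>A\log(1/\varepsilon),
\]
where $\tau_N=\infty$ is allowed. The claim follows from \eqref{eq:before} and
$r_N\ge2\varepsilon$. None of the smallness conditions on $\varepsilon$ depends
on the algorithm.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Suppose that $\bar e_k:=\sup_{J\in\F_0}\E[e_k]$ is summable. Let
$\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. For $r>0$ and a small
fixed $\eta\le1/2$, put $a=\eta r\mathbf e_1$ and
\[
J(x)=\frac{\bar\mu}{2}|x|^2,\qquad
J^r(x)=\frac{\bar\mu}{2}\,|x-a\varphi(x/r)|^2 .
\]
The Hessian of $J^r$ is within $C\eta$ of $\bar\mu I$, uniformly in $r$. Thus
$J^r\in\F_0$ for small $r$, with minimizer $a$ and minimum $0$. Also
$\sup|J-J^r|=O(r^2)$. Factoring a difference of squares and using
$J^r(x')\le L|x'-a|^2/2$, we obtain
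\begin{equation}\label{eq:factor}
|J(x)-J^r(x')|\le\frac L2\big(|x|+|x'-a|\big)\big(|x-x'|+|a|\big).
\end{equation}
Run the algorithm on $J$ and on $J^r$ with the same $w$, and mark the second run
with primes. Fix a time $k_0$, and put
\[
d_k=G\|z_k-z'_k\|+|a|,\qquad S_r=\sum_{k\ge k_0}\big(|x_k|+|x'_k-a|\big).
\]
By \eqref{eq:gain} with $\Lambda=1$ and by \eqref{eq:factor},
\[
d_{k+1}\le\Big(1+\frac{G^2L}{2}\big(|x_k|+|x'_k-a|\big)\Big)d_k .
\]
Hence $d_k\le d_{k_0}\exp(G^2LS_r/2)$ for $k\ge k_0$. Almost surely
$S_r<\infty$, so $|x_k-x'_k|\to|a|$ and $\liminf d_k\ge2|a|$. Therefore
\[
S_r\ge\frac{2}{G^2L}\log\frac{2|a|}{d_{k_0}}.
\]
For fixed $w$, induction over the first $k_0$ steps gives
$\|z_{k_0}-z'_{k_0}\|=O(r^2)$, because $J$ is locally Lipschitz and
$\sup|J-J^r|=O(r^2)$. So $d_{k_0}/|a|\to1$ as $r\to0$. Fatou's lemma along a
sequence $r\to0$ now gives
\[
2\sum_{k\ge k_0}\bar e_k\ge\liminf\E[S_r]\ge\frac{2\log2}{G^2L}.
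\]
This holds for every $k_0$, which contradicts summability.

For the upper bound we use central differences as in \cite{kw}, without dividing
by the dither amplitude. The state $(c,v)\in\R^{2n}$ starts at zero and carries
the norm $|c|+|v|$. In round $j\ge0$, put $t=j+2L/\mu$ and $h=2/(\mu t)\le1/L$.
Visit the $2n$ points $c\pm h\mathbf e_i$, and at each of them add
$\pm J(x_k)\mathbf e_i/2$ to $v$. Then output $c$ and replace $(c,v)$ by
$(c-v,0)$. This algorithm has gain $(1,1)$.

Each round gives $c_+=c-h\nabla J(c)+O(h^2)$, uniformly over $\F_0$. Hence
\[
|c_+-x^*|\le(1-2/t)|c-x^*|+C_0/t^2
\]
for a constant $C_0$. With $C_1=\max\{C_0,2LR/\mu\}$, induction gives
$|c-x^*|\le C_1/t$ at the start of every round. A round has $2n+1$ steps, so
$e_k=O(1/k)$.
\end{proof}

\end{document}
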